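# A short proof of the determinant criterion for parameter redundancy: local for smooth models, global for analytic models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regression model is parameter redundant when fewer parameters can produce the same input–output functions. Yang, Hu and Cournède [Neurocomputing 72 (2008) 392–400] stated that a single-input model is redundant exactly when the Wronskian $H$ of its parameter derivatives vanishes identically. Read globally, this fails for some $C^\infty$ models. This paper gives a short proof of the two forms that hold. First, when the derivatives involved are continuous, $H\equiv0$ is equivalent to local redundancy on a dense open set of inputs and parameters. Second, for real-analytic models on a connected domain, $H\equiv0$ is equivalent to redundancy for all inputs and all parameter values, where the reduced parameter may depend discontinuously on the original one. The proof takes initial values as new parameters and applies uniqueness for a linear differential equation. The companion criterion for multivariate regression is also proved, for $C^1$ models with a continuous null vector and for models analytic in the parameters.

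*Keywords:* Identifiability; Parameter redundancy; Wronskian; Derivative functional vector; Nonlinear regression

## 1. Introduction

An estimate of a physical parameter has meaning only if the input–output behavior of the model determines that parameter. Redundancy is a basic obstruction, and it can be tested before any data are collected. The main theorem of Yang, Hu and Cournède [14, Theorem 3] reduces the test to one determinant: a model $y=f(x,\theta)$ with a scalar input and $p$ parameters is not redundant if and only if the Wronskian $H$ of $\partial f/\partial\theta_1,\dots,\partial f/\partial\theta_p$ is nonzero on some open set.

With differentiability as the only hypothesis and redundancy understood globally, the "only if" part is false (Example 1). The criterion must therefore be either localized or restricted to a smaller class of models. This paper does both.

- *Smooth models.* If the derivatives involved are continuous, then $H\equiv0$ exactly when the model is locally redundant on a dense open set. The "if" part of the original statement holds globally for these models.
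- *Analytic models.* For real-analytic models on a connected domain, which cover the regression examples of [14], the whole criterion holds globally, singular parameter values included. The reduced parameter cannot in general be a continuous function of $\theta$ (Example 2).

The proof rests on one observation. If $H\equiv0$, then locally every parameter derivative of $f$ solves the same linear differential equation in $x$, of some order $r<p$. A variation of the parameters that preserves $r$ initial values of $f$ therefore preserves $f$. No theorem on Wronskians and no rank theorem is invoked.

Section 2 recalls the models that motivate the question. Section 3 fixes the definitions and reviews earlier proofs. Section 4 proves the determinant criterion, Section 5 treats multivariate inputs, and Section 6 concludes.

## 2. Generalized constraint neural network models

The models of [14] couple a partially known physical relationship with a neural network. A typical one is

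$$y=e^{-\alpha x}\sum_i w_i\exp\{-(x-c_i)^2/s_i^2\},\tag{1}$$

in which the damping coefficient $\alpha$ is to be estimated. The danger is that the network can absorb a change in $\alpha$. With Gaussian or logistic units such models are analytic, and nothing else about their architecture matters below.

## 3. Parameter redundancy: basic concepts and existing methods

Let $X$ be a set of inputs and $S\subset\mathbb R^p$ a connected open set. A *model* is a function $f:X\times S\to\mathbb R$ that is $C^1$ in $\theta$ for each $x$. We take $p\ge2$, since for $p=1$ both criteria merely say that a function on an interval is constant exactly when its derivative vanishes. Two parameter values are *equivalent* if they give the same function $f(\cdot,\theta)$.

**Definition 1** (*Parameter redundancy*). The model $f$ is redundant if there are an open set $B\subset\mathbb R^q$, $q<p$, and a function $g:X\times B\to\mathbb R$, $C^1$ in $\beta$, such that every $f(\cdot,\theta)$, $\theta\in S$, equals $g(\cdot,\beta)$ for some $\beta\in B$.

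**Remark 1.** This is Definition 2 of [14], with "expressed" read as observational equivalence [14, Definition 3]. Some regularity of $g$ is necessary, since otherwise a bijection $\mathbb R^p\to\mathbb R$ would make every model redundant. Neither connectedness of $B$ nor continuity of $\theta\mapsto\beta$ is required; see Remark 2 and Example 2.

Catchpole and Morgan [4] characterized redundancy in exponential families by the rank of a derivative matrix; see [11] for later developments. The underlying question is much older and goes back at least to de Maximovitch [7]. Lie and Engel [8, Chapter 2] reduce an analytic family, near a generic parameter value, by means of the rank of its infinite sequence of Taylor coefficients.

The shortest earlier route to the determinant criterion that we know has two stages.

1. For each fixed $\theta$, deduce from $H\equiv0$ that the functions $\partial f/\partial\theta_i$ are linearly dependent. Bôcher [2] proves this for analytic functions by induction. Bostan and Dumas [3] simplify the proof to three lemmas, on Vandermonde determinants, echelon forms and leading terms. For smooth functions one obtains dependence on a subinterval [6, Chapter 3, §7].
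2. Pass from linear dependence to a reduced model by a second argument, on the maximal rank of sampled outputs. This is Sontag's lemma [12, Lemma 2.3], recently reproved from the inverse function theorem alone [13, Lemma 5.2].

This route has three drawbacks: (i) it needs two separate arguments; (ii) for smooth models the subinterval in the first stage depends on $\theta$, so the stages do not fit together without further work; (iii) it gives no reduced model at singular parameter values.

Step (ii) of the proof below replaces both stages by one argument, about as long as the second stage alone. Its ingredients are classical. The linear differential equation comes from the subinterval theorem [6], Taylor coefficients serve as parameters in [8], and the change of coordinates is the one in [13]. Taking successive derivatives until the rank stops growing is familiar from observability theory [5]. The treatment of an analytic zero set in step (iii) is Mityagin's [9]. What this paper offers is the merged argument and the passage to a global statement by moving one parameter to a rational value.

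## 4. The determinant criterion for static single-input models

Let $X=I$ be an open interval. Write

$$f^{(j)}=\frac{\partial^jf}{\partial x^j},\qquad v_j=\nabla_\theta f^{(j)}\in\mathbb R^p,\qquad H=\det(v_0,\dots,v_{p-1}).\tag{2}$$

We assume that $f^{(j)}$ and $v_j$ exist and are continuous on $I\times S$ for $j\le p-1$, as they are when $f\in C^p$. Then $\partial v_j/\partial x=v_{j+1}$ for $j\le p-2$, by equality of mixed partial derivatives. Also, $H$ is nonzero on some open set exactly when $H\not\equiv0$.

A *box* is a nonempty set $J\times U\subset I\times S$, with $J$ an open interval and $U$ open.

**Definition 2** (*Local redundancy*). The model is locally redundant if every box contains a box $J\times U$ on which $f(x,\theta)=g(x,\beta(\theta))$. Here $\beta$ is a $C^1$ map from $U$ onto an open subset of $\mathbb R^r$, $r<p$, and $g$ is $C^1$ in $\beta$.

**Theorem 1** (*Determinant criterion*). *Under the assumptions above:*

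*(a) If $H$ is nonzero on some open set, then $f$ is not redundant.*

*(b) $H\equiv0$ if and only if $f$ is locally redundant.*

*(c) If $f$ is real-analytic on $I\times S$, then $f$ is not redundant if and only if $H$ is nonzero on some open set.*

**Proof.** (i) *A nonzero determinant excludes redundancy.* Let $H(x_0,\theta^0)\ne0$. The vectors $v_0(x,\theta^0)$, $x\in I$, span $\mathbb R^p$, because a subspace containing them also contains their derivatives $v_j(x_0,\theta^0)$. Choose $x_1,\dots,x_p$ at which they form a basis. By the inverse function theorem, the image of

$$\theta\mapsto\big(f(x_1,\theta),\dots,f(x_p,\theta)\big)$$

has an interior point. If $f$ were redundant, this image would lie in the image of the $C^1$ map $\beta\mapsto(g(x_1,\beta),\dots,g(x_p,\beta))$. That is impossible, because a $C^1$ image in $\mathbb R^p$ of an open subset of $\mathbb R^q$, $q<p$, has measure zero.

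This proves (a). Applied to every box inside the open set $\{H\neq0\}$, it also proves the "if" part of (b).

(ii) *A vanishing determinant gives local redundancy.* Let $H\equiv0$ and fix a box. Let $r\ge0$ be the largest integer such that $v_0,\dots,v_{r-1}$ are linearly independent at some point $(x_0,\theta^0)$ of the box. Then $r<p$. These vectors remain independent on a smaller box $J\times U$ around that point. There, by maximality of $r$,

$$v_r=\sum_{j<r}a_jv_j,\tag{3}$$

and the coefficients $a_j(x,\theta)$ are continuous by Cramer's rule.

Take the initial values as new parameters:

$$\beta_j(\theta)=f^{(j)}(x_0,\theta),\qquad 0\le j<r.\tag{4}$$

Their gradients are independent at $\theta^0$. We can therefore append $p-r$ of the original parameters, called $\eta_1,\dots,\eta_{p-r}$, so that $(\beta,\eta)$ has an invertible Jacobian at $\theta^0$. By the inverse function theorem, after shrinking $U$, the functions $(\beta,\eta)$ are $C^1$ coordinates on $U$ that range over an open cube.

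In these coordinates, fix a point of $U$ and put $u(x)=\partial f/\partial\eta_k$. Thus $u=\lambda^{\mathrm T}v_0$, where $\lambda=\partial\theta/\partial\eta_k$ does not depend on $x$, and so $u^{(j)}=\lambda^{\mathrm T}v_j$. Eqs. (3) and (4) give

$$u^{(r)}=\sum_{j<r}a_ju^{(j)}\ \text{ on }J,\qquad u^{(j)}(x_0)=\frac{\partial\beta_j}{\partial\eta_k}=0\quad(j<r).\tag{5}$$

A homogeneous linear differential equation with continuous coefficients and zero initial values has only the zero solution, so $u=0$ on $J$. (For $r=0$, Eq. (5) says this directly.) Hence $f$ does not depend on $\eta$; that is, $f(x,\theta)=g(x,\beta(\theta))$ on $J\times U$. This proves (b).

(iii) *For analytic models the reduction is global.* By (a), it remains to show that $H\equiv0$ implies redundancy. Choose $r$ and $(x_0,\theta^0)$ as in (ii) for the box $I\times S$. Let $D(\theta)$ be an $r\times r$ minor of $(v_0,\dots,v_{r-1})(x_0,\theta)$ with $D(\theta^0)\ne0$, taking $D=1$ if $r=0$. Consider any $\theta^*\in S$.

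If $D(\theta^*)\ne0$, step (ii) applies at $(x_0,\theta^*)$. Since $u$ is analytic, it vanishes on all of $I$. We may thus move $\eta_1$, which is one of the $\theta_i$, to a nearby rational value without changing $f(\cdot,\theta)$. So $\theta^*$ is equivalent to a point with a rational coordinate.

If $D(\theta^*)=0$, some partial derivative of $D$ is nonzero at $\theta^*$, because $D$ is analytic, $D\not\equiv0$ and $S$ is connected. Take such a derivative of least order and remove one differentiation. The resulting function $h=\partial^\nu D$ satisfies $h(\theta^*)=0$ and $\nabla h(\theta^*)\ne0$.

In both cases $\theta^*$ is equivalent to a point of one of the countably many hypersurfaces

$$\{\theta\in S:\ h(\theta)=0,\ \nabla h(\theta)\ne0\},\qquad h=\theta_i-c\ \ (c\in\mathbb Q)\quad\text{or}\quad h=\partial^\nu D.\tag{6}$$

By the implicit function theorem, each of them is covered by countably many analytic images of the open unit cube of $\mathbb R^{p-1}$. Place all these cubes side by side in $\mathbb R^{p-1}$, call their union $B$, and let $\varphi:B\to S$ be the resulting analytic map. Then $g(x,\beta)=f(x,\varphi(\beta))$ has $p-1$ parameters and produces exactly the functions $f(\cdot,\theta)$, $\theta\in S$. This proves (c). □

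**Remark 2.** Part (c) remains true if Definition 1 demands $B=\mathbb R^{p-1}$. Choose the cover so that the concentric half-size cubes already suffice, and space the cubes along a line. Multiply $g$ by a smooth cutoff in $\beta$ that equals 1 on the half-size cubes and has compact support in each cube, and extend by zero. The result is $C^\infty$ and still produces every $f(\cdot,\theta)$.

The first two examples show why the theorem takes this form.

**Example 1** (*Analyticity cannot be replaced by smoothness in (c)*). This is the Wronskian phenomenon of Peano [10] and Bôcher [1]. Let $\psi(x)=e^{-1/x}$ for $x>0$ and $\psi(x)=0$ otherwise. On $\mathbb R\times\mathbb R^2$ consider the $C^\infty$ model

$$f(x,\theta)=\theta_1\psi(x)+\theta_2\psi(-x).$$

At every $x$, one of the two parameter derivatives vanishes together with its $x$-derivative, so $H\equiv0$. Yet $(f(1,\theta),f(-1,\theta))=e^{-1}\theta$. The model is therefore globally identifiable and, by the measure argument in (i), not redundant. Thus Theorem 3 of [14], read globally, is false under its stated hypothesis.

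**Example 2** (*The reduced parameter cannot always be continuous*). On $S=\mathbb R^2\setminus\{0\}$ let

$$f(x,\theta)=(\theta_1+\theta_2x)/\|\theta\|.$$

This analytic model has $\theta^{\mathrm T}v_0=0$, so $H\equiv0$, and it reduces to $\cos\beta+x\sin\beta$. Suppose that $f(x,\theta)=g(x,\beta(\theta))$ for some $g$ and some continuous $\beta:S\to\mathbb R$. The odd function $\beta(\theta)-\beta(-\theta)$ vanishes somewhere on the unit circle. At that point $f(\cdot,\theta)=f(\cdot,-\theta)=-f(\cdot,\theta)$, which is impossible.

**Example 3** (*The proof supplies the new parameters*). Take one term of Eq. (1),

$$f=w\exp\{-\alpha x-(x-c)^2/s^2\},\qquad w,s>0.$$

Its four parameter derivatives lie in the span of $f$, $xf$ and $x^2f$, so $H\equiv0$. With $x_0=0$, Eq. (4) gives $\beta=(f,f',f'')|_{x=0}$. Indeed,

$$f=\beta_0\exp\Big\{\kappa x+\tfrac12\Big(\frac{\beta_2}{\beta_0}-\kappa^2\Big)x^2\Big\},\qquad \kappa=\frac{\beta_1}{\beta_0}=\frac{2c}{s^2}-\alpha .$$

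The damping coefficient enters only through $\kappa$, which explains why it cannot be estimated.

## 5. Parameter redundancy in Gaussian conditional models with multivariate inputs

For fixed $\sigma$, the distribution $\mathcal N(f(x,\theta),\sigma^2)$ and its mean determine each other, so it suffices to study $f$. Now let $X$ be any set, and let $d(x,\theta)=\nabla_\theta f(x,\theta)$ be the derivative functional vector (DFV) of [14].

**Definition 3** (*Symbolic linear dependence*). The DFV is symbolically linearly dependent if for each $\theta\in S$ there is a vector $\lambda(\theta)\ne0$ with $\lambda(\theta)^{\mathrm T}d(x,\theta)=0$ for all $x\in X$.

The next result is a precise form of [14, Theorem 4], which adapts [4]. The proof in [14] integrates the vector field $\lambda$, and so tacitly assumes that it has some regularity.

**Theorem 2.** *The DFV of a redundant model is symbolically linearly dependent. Conversely, a model with a symbolically linearly dependent DFV is redundant, provided that $\lambda$ can be chosen continuous or that each $f(x,\cdot)$ is real-analytic.*

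**Proof.** If dependence fails at $\theta^0$, the vectors $d(x,\theta^0)$ span $\mathbb R^p$, and the argument of step (i) excludes redundancy.

Suppose that $\lambda$ is continuous. By Peano's existence theorem, the equation $\dot\theta=\lambda(\theta)$ has a solution through any given $\theta^*$. Along it,

$$\frac{\mathrm d}{\mathrm dt}f(x,\theta(t))=\lambda^{\mathrm T}d=0\quad\text{for every }x.$$

Since $\lambda\ne0$, some coordinate of $\theta(t)$ is nonconstant and therefore takes a rational value. So $\theta^*$ is equivalent to a point on one of the hyperplanes in (6), and the last paragraph of step (iii) constructs $g$.

Suppose instead that each $f(x,\cdot)$ is analytic. Choose $x_1,\dots,x_r$, with $r$ as large as possible, such that $d(x_1,\theta),\dots,d(x_r,\theta)$ are independent for some $\theta$. Then $r<p$. Let $D\not\equiv0$ be an $r\times r$ minor of these vectors, and put $\beta_j=f(x_j,\theta)$. Near a point where $D\ne0$, complete $\beta$ to coordinates $(\beta,\eta)$ as in step (ii). By maximality, every $d(x,\theta)$ is a combination of the $\nabla\beta_j$, so $\partial f/\partial\eta_k=0$ for all $x$. (This is the argument of [13, Lemma 5.2].) The two cases of step (iii) and the construction of $g$ now apply unchanged. □

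## 6. Conclusion

The determinant criterion follows from a single choice: use the initial values of the model as its parameters, so that each derivative in a remaining direction solves a linear equation with zero initial values. This proves the local criterion whenever the derivatives in Eq. (2) are continuous. A countable covering then gives the global criterion for analytic models. Examples 1 and 2 show that the global statement fails for $C^\infty$ models and that it cannot in general be realized by a continuous parameter map.

Two questions are not settled here.

- Theorem 2 assumes a continuous null vector or analyticity in $\theta$. It would be useful to know how little smoothness in $\theta$ can replace these assumptions.
- The global reduced model uses countably many pieces and is not meant for numerical estimation. Conditions under which the initial values (4) give a single global reparameterization, as in Example 3, would be of practical value.
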